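# Selective Q-learning as Gradient Descent: A Sharp Threshold for the Spread of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning does not in general descend any fixed loss, and it can diverge with function approximation. We ask whether reweighting its updates is enough to repair this. For every finite discounted MDP we construct positive, bounded weights under which the expected update is the exact negative gradient of one loss, for all continuously differentiable approximators at once. The weights depend on the model and the current predictions, but not on the architecture. We then determine how uneven they must be. Let $\gamma$ be the discount and $m$ the largest number of actions in a state. If $m\gamma^2<1$ and the data come from uniformly random behaviour in a communicating MDP, the ratio of the largest to the smallest weight can be bounded independently of the number of states. If $m\gamma^2>1$, the worst-case ratio for $n$ state-action pairs is $e^{\Theta(n)}$, even with the best sampling distribution. On the hard MDPs, every sampling distribution admits a smooth, realizable, one-parameter approximator that diverges from suitable initial parameters under every adaptive weighting of ratio at most $e^{cn}$.

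## 1. Introduction

A reinforcement learning agent decides how strongly to learn from each experience, and this decision affects whether it learns at all. Chelu et al. (2022) make the decision explicit as a weighting function $\omega$ in the algorithms TD($\lambda,\omega$) and Q($\lambda,\omega$). They prove stability of suitably weighted linear policy evaluation, and they apply weightings to control with deep networks. They leave open which weighting is best and how to adapt it during learning. Prioritized replay (Schaul et al., 2016) and DisCor (Kumar et al., 2020) are adaptive weightings of this kind, and van Hasselt et al. (2018) study experimentally how prioritization affects divergence.

This paper asks what weightings can achieve in the setting of those experiments. Can a weighting alone make Q-learning stable with *every* differentiable approximator? If so, how selective must it be?

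As an example, take a communicating problem with two actions per state, explored uniformly at random. When $\gamma=0.6$, weights between $1$ and $300$ suffice to turn Q-learning into exact gradient descent, whatever the size of the problem. When $\gamma=0.75$, suitable weights still exist, but on some problems they must span a range that is exponential in the number of states. The change occurs at $\gamma=1/\sqrt2$.

The **first contribution** is an existence theorem. Every finite discounted MDP has a positive, bounded weighting under which Q-learning descends a loss comparable to $\|Q-Q^*\|_\infty^2$ (Theorem 3.1).

**Second**, we give a condition on the discount, the trace-decay and the behaviour policy under which the range of the weights is independent of the problem size (Theorem 3.2). For Q-learning with uniform behaviour the condition is $m\gamma^2<1$.

The **third contribution** shows that this threshold is sharp for Q-learning. Above it, an exponential range can be necessary merely to avoid divergence (Theorem 4.1). This holds even for rules that know the model, the optimal values and the approximator.

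The weights we construct use the model. The positive results therefore describe what selectivity can achieve, and they are not model-free algorithms. The negative result covers all rules, model-free or not.

## 2. Background and preliminaries

We write $x_+=\max(x,0)$ and $\|v\|_d^2=\sum_i d_iv_i^2$. For a scalar $c$, the set $c[x,y]$ is $\{ct:x\le t\le y\}$.

### 2.1. Reinforcement learning problem setup

We consider a finite MDP with bounded rewards, at most $m$ actions per state, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. It is *communicating* if every state can be reached from every other. State-action pairs are indexed by $i\in\{1,\dots,n\}$, so an action-value function is a vector $Q\in\mathbb R^n$.

Pairs are sampled from a distribution $d$ with all $d_i>0$. An *approximator* is a continuously differentiable map $\mathbf w\mapsto Q_{\mathbf w}\in\mathbb R^n$.

### 2.2. Selective credit assignment for control

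**Q($\lambda$).** Fix $\lambda\in[0,1)$ and a behaviour policy $\mu$. The target of Peng and Williams (1996) is

$$G_t^\lambda=R_{t+1}+\gamma(1-\lambda)\max_aQ(S_{t+1},a)+\gamma\lambda G^\lambda_{t+1}.$$

Its expectation defines the operator

$$(TQ)(s,a)=r^\lambda(s,a)+\beta\sum_{s'}K(s'|s,a)\max_{a'}Q(s',a'),\qquad \beta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.\tag{1}$$

Here $r^\lambda$ does not depend on $Q$, and $K$ is the law of the state after a geometric number of steps under $\mu$. The operator $T$ is a $\beta$-contraction in $\|\cdot\|_\infty$, and we call its fixed point $Q^*$.

Q-learning is the case $\lambda=0$. Then $\beta=\gamma$ and $Q^*$ is the optimal action-value function. For $\lambda>0$ the fixed point depends on $\mu$ (Kozuno et al., 2021).

We write $\delta(Q)=TQ-Q$ for the expected TD error and $\sigma_i=\operatorname{sign}\delta_i$.

**Q($\lambda,\omega$).** We use the forward view of the selective algorithm. At step $t$, draw a fresh pair $I_t\sim d$ and a fresh return $G_t^\lambda$ from that pair, and set

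$$\mathbf w_{t+1}=\mathbf w_t+\alpha_t\,\omega_t\,\big(G^\lambda_t-Q_{\mathbf w_t}(I_t)\big)\nabla Q_{\mathbf w_t}(I_t).\tag{2}$$

If pair $i$ receives weight $\omega_i$, the expected dynamics are

$$\dot{\mathbf w}=\sum_i d_i\,\omega_i\,\delta_i(Q_{\mathbf w})\,\nabla Q_{\mathbf w}(i).\tag{3}$$

**Gradient weightings.** We let the weights $\omega_i(Q)>0$ depend on the current predictions. The *spread* of a weighting is $\sup_{i,Q}\omega_i(Q)/\inf_{i,Q}\omega_i(Q)$.

We call $\omega$ a *gradient weighting* if some $C^1$ function $L:\mathbb R^n\to\mathbb R$ satisfies

$$d_i\,\omega_i(Q)\,\delta_i(Q)=-\partial_iL(Q)\qquad\text{for all }i\text{ and }Q.\tag{4}$$

By the chain rule, (3) is then $\dot{\mathbf w}=-\nabla_{\mathbf w}L(Q_{\mathbf w})$ for every approximator.

## 3. Selectivity for stable control

Constant weights do not satisfy (4) in general, even in policy evaluation (Barnard, 1993). The choice $\omega_i=(Q_i^*-Q_i)/\delta_i$ formally gives least squares, but it can be negative or infinite. Updating only the pair with the largest error gives every other pair weight zero. The difficulty is to satisfy (4) while keeping all weights positive and bounded.

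### 3.1. Selectivity through priorities

**Theorem 3.1.** *Let $T$ be any $\beta$-contraction of $(\mathbb R^n,\|\cdot\|_\infty)$, and let $d$ be positive. There is a gradient weighting for which the products $d_i\omega_i(Q)$ have spread at most*

$$\Big(\frac5{1-\beta}\Big)^{n+1}.$$

*For uniform $d$, this bounds the spread of $\omega$. The loss has a locally Hölder gradient and satisfies, for some $c>0$,*

$$c\,\|Q-Q^*\|_\infty^2\le L(Q)\le\tfrac43\,c\,\|Q-Q^*\|_\infty^2 .$$

Only contraction is used, so the theorem also covers soft Q-learning and minimax Q-learning.

The construction ranks the pairs. Run value iteration while allowing no entry to move more than $\theta$ away from $Q$. The *priority* $h_i$ is the radius $\theta$ at which this constraint stops binding at pair $i$. It is comparable to $|\delta_i|$.

Moving $Q_i$ towards its target lowers $h_i$ and leaves all higher priorities unchanged. A sum of priorities with geometrically decreasing coefficients therefore falls under every such move. Appendix A.2 gives the proof.

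### 3.2. Selectivity with a spread independent of the problem size

**Theorem 3.2.** *Let $T$ be the operator (1). Suppose that $\mu(a|s)\ge\mu_0>0$ for all pairs, that $d$ is a positive stationary state-action distribution of $\mu$, and that*

$$\rho:=\beta/\sqrt{\mu_0}<1 .$$

*Put $\kappa=(1+\rho)/(1-\rho)$. There is a gradient weighting of spread at most $2\kappa^2$. The loss has a locally Hölder gradient and satisfies, for some $c>0$,*

$$c\,\|Q-Q^*\|_d^2\le L(Q)\le 2\kappa^3c\,\|Q-Q^*\|_d^2 .$$

For Q-learning with uniform behaviour we may take $\rho=\gamma\sqrt m$. For any discount and any $\mu_0<1$, the condition $\rho<1$ holds once

$$\lambda>\frac{\gamma-\sqrt{\mu_0}}{\gamma\,(1-\sqrt{\mu_0})}.$$

Thus the trace-decay limits the selectivity needed in control, at the price of moving the fixed point.

The proof, in Appendix A.3, studies closed curves of predictions. We call a motion of $Q_i$ *downhill* if it has the sign of $\delta_i$, and *uphill* if it has the opposite sign. A loss exists when no closed curve contains much downhill motion and little uphill motion.

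The condition $m\gamma^2<1$ has a simple origin. A maximum over $m$ actions can merge $m$ streams of oscillations, while discounting multiplies their squared amplitudes by $\gamma^2$.

### 3.3. Stability and convergence

**Corollary 3.3.** *For the operator (1), use the weighting of Theorem 3.1 with $\|\cdot\|=\|\cdot\|_\infty$ and $C=4/3$, or that of Theorem 3.2 with $\|\cdot\|=\|\cdot\|_d$ and $C=2\kappa^3$. For any approximator put $\ell(\mathbf w)=L(Q_{\mathbf w})$.*

1. *Every solution of (3) extends to all $t\ge0$ and satisfies $\|Q_{\mathbf w(t)}-Q^*\|\le\sqrt C\,\|Q_{\mathbf w(0)}-Q^*\|$.*
2. *Every global minimizer $\bar{\mathbf w}$ of $\ell$ satisfies $\|Q_{\bar{\mathbf w}}-Q^*\|\le\sqrt C\,\inf_{\mathbf w}\|Q_{\mathbf w}-Q^*\|$.*
3. *If $Q_{\mathbf w}$ and its first two derivatives are bounded, then (2) with $\omega_t=\omega_{I_t}(Q_{\mathbf w_t})$ and $\alpha_t=1/(t+1)$ satisfies $\nabla\ell(\mathbf w_t)\to0$ almost surely.*

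## 4. The cost of selectivity

### 4.1. Reweighted Q-learning can diverge

**Theorem 4.1.** *Let $\lambda=0$, $m\ge2$ and $m\gamma^2>1$. There is $c>0$ such that, for all sufficiently large $n$ in an arithmetic progression, some deterministic communicating MDP with $n$ pairs, at most $m$ actions per state and zero rewards has the following property.*

*Put $\Omega=e^{cn}$. For every positive $d$ there is a smooth approximator $(Q_w)_{w\in\mathbb R}$ with $Q_0=Q^*$ such that:*

1. *Every solution of (3) with $w(0)>1$ and arbitrary time-varying weights in $[1,\Omega]$ satisfies $\|Q_{w(t)}\|_\infty\to\infty$.*
2. *Fix step sizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Let $\omega_t\in[1,\Omega]$ depend arbitrarily on the past and on the current sample. Then (2) satisfies $\|Q_{w_t}\|_\infty\to\infty$ with a probability that tends to one as $w_0\to\infty$.*
3. *No gradient weighting has spread at most $\Omega$.*

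*If $H\ge200$, two actions suffice and one can take $c=\frac18\log(H/100)$.*

The MDP is built from *amplifiers*. An amplifier turns one oscillation of its input into many oscillations of its output, using downhill moves only. In a chain of amplifiers, one uphill move releases an exponential amount of downhill motion. The approximator ties these motions to a single parameter, so the downhill updates outweigh the one update that resists them. Appendix A.5 gives the proof.

### 4.2. The threshold

Define the *cost* of an MDP as the infimum of the spreads of gradient weightings for Q-learning, over all positive $d$. Let $\Omega^*(n)$ be the supremum of the costs of communicating MDPs with at most $n$ pairs and at most $m$ actions per state. Combining the three theorems gives the following.

**Corollary 4.2.** *Fix $m\ge2$ and $\gamma\in(0,1)$. Then*

$$\Omega^*(n)\le2\Big(\frac{1+\gamma\sqrt m}{1-\gamma\sqrt m}\Big)^2\ \text{ if }m\gamma^2<1,\qquad\quad \Omega^*(n)=e^{\Theta(n)}\ \text{ if }m\gamma^2>1 .$$

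*If $H\ge200$, every limit point of $n^{-1}\log\Omega^*(n)$ lies between $\frac18\log(H/100)$ and $\log(5H)$.*

## 5. Discussion

In a finite MDP, reweighting can always make Q-learning a gradient method. At the discounts used in practice, however, it may have to all but ignore some experiences. In particular, clipping priorities to a range that is polynomial in the problem size rules out a stability guarantee for all MDPs and approximators.

The closest earlier result is due to Ollivier (2018), who shows that TD evaluation of a *reversible* policy is gradient descent for every approximator. Tsitsiklis and Van Roy (1997) give a divergent spiral for a non-reversible chain. Brandfonbrener and Bruna (2020) generalize that example and prove guarantees for restricted approximators, leaving Q-learning for future work. Our divergent approximator is also a spiral, but it defeats all weightings in an exponential range simultaneously.

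Emphatic weightings (Sutton et al., 2016) and the couplings of Chelu et al. (2022) give guarantees for linear evaluation. Our condition $\rho<1$ resembles the condition of Melo et al. (2008) for linear Q-learning. Settai et al. (2026) study semi-gradient methods in a mean-field setting.

Other methods obtain a gradient by changing the update itself (Baird, 1995; Maei et al., 2009; Avrachenkov et al., 2021). Fujimoto et al. (2020) relate prioritization to losses in which the target is held fixed. In (4), the derivative includes the dependence of the target on $Q$.

Equation (4) is a differential analogue of an ordinal potential (Monderer and Shapley, 1996; Ewerhart, 2020). Bárta et al. (2012) show that an equation with a strict Lyapunov function is a gradient system in some Riemannian metric. Here the metric must be diagonal, because sample weights only rescale coordinates.

Several of our tools have earlier sources:

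- mollification of Lyapunov functions (Clarke et al., 1998);
- lexicographic potentials (Even-Dar et al., 2003);
- truncated variation (Łochowski, 2013);
- potentials obtained from inequalities on cycles (Rockafellar, 1966).

The amplifiers are in the spirit of the exponential schedules for asynchronous shortest-path iteration described by Bertsekas and Tsitsiklis (1989).

**Future work.** We have not settled the boundary $m\gamma^2=1$, the exact threshold for $\lambda>0$, or the constant in the exponent. Our divergent approximators are built for the purpose, and particular architectures may need a much smaller spread. The main practical question is whether useful gradient weightings can be learned without a model.

## References

- K. Avrachenkov, V. Borkar, H. Dolhare, K. Patil. Full gradient DQN reinforcement learning: a provably convergent scheme. arXiv:2103.05981, 2021.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
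- E. Barnard. Temporal-difference methods and Markov models. *IEEE Trans. Systems, Man, and Cybernetics*, 1993.
- T. Bárta, R. Chill, E. Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatshefte für Mathematik*, 2012.
- D. Bertsekas, J. Tsitsiklis. *Parallel and Distributed Computation*. Prentice Hall, 1989.
- D. Brandfonbrener, J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.
- V. Chelu, D. Borsa, D. Precup, H. van Hasselt. Selective credit assignment. arXiv:2202.09699, 2022.
- F. Clarke, Y. Ledyaev, R. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations*, 1998.
- E. Even-Dar, A. Kesselman, Y. Mansour. Convergence time to Nash equilibria. *ICALP*, 2003.
- C. Ewerhart. Ordinal potentials in smooth games. *Economic Theory*, 2020.
- S. Fujimoto, D. Meger, D. Precup. An equivalence between loss functions and non-uniform sampling in experience replay. *NeurIPS*, 2020.
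- T. Kozuno et al. Revisiting Peng's Q(λ) for modern reinforcement learning. *ICML*, 2021.
- A. Kumar, A. Gupta, S. Levine. DisCor: corrective feedback in reinforcement learning via distribution correction. *NeurIPS*, 2020.
- R. Łochowski. On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions. *Colloquium Mathematicum*, 2013.
- H. Maei et al. Convergent temporal-difference learning with arbitrary smooth function approximation. *NeurIPS*, 2009.
- F. Melo, S. Meyn, M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.
- D. Monderer, L. Shapley. Potential games. *Games and Economic Behavior*, 1996.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- J. Peng, R. Williams. Incremental multi-step Q-learning. *Machine Learning*, 1996.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Mathematics*, 1966.
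- T. Schaul, J. Quan, I. Antonoglou, D. Silver. Prioritized experience replay. *ICLR*, 2016.
- H. Settai, T. Kozuno, S. Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014, 2026.
- R. Sutton, A. R. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.
- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.
- H. van Hasselt et al. Deep reinforcement learning and the deadly triad. arXiv:1812.02648, 2018.

## A. Proofs and derivations

### A.1. Assembling a loss from its scales

Both positive results start from Lipschitz functions that respond only to TD errors above a given scale. The next lemma combines these into a differentiable loss. In it, the $d_i$ may be any positive numbers.

**Lemma A.1.** *Let $0\le\varphi_-\le\varphi_+$ be nondecreasing functions that vanish on $[0,u_0]$ for some $u_0>0$. Assume $\varphi_+(u)\le Cu^p$ for some $p\in[0,1)$, and put $I_\pm=\int_0^\infty\varphi_\pm(1/\theta)\,d\theta$. Suppose that for each $\theta>0$ a locally Lipschitz function $\Phi_\theta$ satisfies*

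$$-\partial_i\Phi_\theta(Q)\in d_i\sigma_i\big[\varphi_-(|\delta_i|/\theta),\ \varphi_+(|\delta_i|/\theta)\big]\tag{5}$$

*for all $i$ and almost every $Q$. Then, for each $\varepsilon\in(0,1)$, there is a function $L$ with locally Hölder gradient and $L(Q^*)=0$ that satisfies (4) with*

$$I_-/(1+\varepsilon)\le\omega_i(Q)\le(1+\varepsilon)^2I_+ .$$

*Proof.* Choose $0<\eta\le\varepsilon$ with $2\eta\le\varepsilon u_0/(1+\varepsilon)$. Let $\xi$ be a random vector with a smooth density supported in $\|\xi\|_\infty\le\eta$. The function $\Psi_\theta(Q)=\mathbb E\,\Phi_\theta(Q+\theta\xi)$ is smooth, with gradient $\mathbb E\,\nabla\Phi_\theta(Q+\theta\xi)$.

Put $u=|\delta_i(Q)|/\theta$ and $\tilde u=|\delta_i(Q+\theta\xi)|/\theta$. Since $\delta$ is $2$-Lipschitz, the two TD errors differ by at most $2\eta\theta$. There are three consequences.

- If $\tilde u\le u_0$, the partial derivative at $Q+\theta\xi$ is zero.
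- If $\tilde u>u_0$, the two TD errors have the same sign and $\tilde u\le(1+\varepsilon)u$.
- If $u>u_0$, then $\tilde u\ge u/(1+\varepsilon)$.

Hence, for every $Q$,

$$-\partial_i\Psi_\theta(Q)\in d_i\sigma_i\big[\varphi_-(u/(1+\varepsilon)),\ \varphi_+((1+\varepsilon)u)\big].\tag{6}$$

Let $\theta_j=(1+\varepsilon)^j$ and define

$$L(Q)=\sum_{j\in\mathbb Z}\varepsilon\theta_j\big(\Psi_{\theta_j}(Q)-\Psi_{\theta_j}(Q^*)\big).\tag{7}$$

Fix a ball centred at $Q^*$. On it, $\nabla\Psi_\theta$ vanishes for all large $\theta$. For the remaining $\theta$ it is $O(\theta^{-p})$, and differentiating the density shows that its Lipschitz constant is $O(\theta^{-p-1})$. Its Hölder constant of exponent $\chi$ is therefore $O(\theta^{-p-\chi})$. For $0<\chi<1-p$, the series of gradients converges on the ball in the Hölder norm. Every term of (7) vanishes at $Q^*$, so $L$ is well defined and has the stated regularity.

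For any nonincreasing $g\ge0$,

$$\int_0^\infty g\le\sum_j\varepsilon\theta_j\,g(\theta_j)\le(1+\varepsilon)\int_0^\infty g .\tag{8}$$

Also $\int_0^\infty\varphi_\pm(x/\theta)\,d\theta=xI_\pm$ for $x\ge0$. Summing (6) gives (4) with the claimed bounds. Where $\delta_i=0$ we have $\partial_iL=0$, and we give $\omega_i$ any fixed value in the range. ∎

### A.2. Weightings from priorities: proof of Theorem 3.1

All norms in this subsection are sup norms. For $\theta\ge0$, let $Y_\theta(Q)$ be the fixed point of the contraction that applies $T$ and then clips each coordinate $j$ to $[Q_j-\theta,Q_j+\theta]$.

Clipping is jointly $1$-Lipschitz in its argument and its endpoints. The distance $\Delta$ between $Y_\theta(Q)$ and $Y_{\theta'}(Q')$ therefore satisfies $\Delta\le\max(\beta\Delta,\ \|Q-Q'\|+|\theta-\theta'|)$. Thus

$$\|Y_\theta(Q)-Y_{\theta'}(Q')\|\le\|Q-Q'\|+|\theta-\theta'|.\tag{9}$$

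Put $e_i(\theta)=(TY_\theta(Q))_i-Q_i$. This function is $\beta$-Lipschitz, and $e_i(0)=\delta_i$. So $|e_i(\theta)|-\theta$ is strictly decreasing and has a unique zero $h_i=h_i(Q)$, which satisfies

$$\frac{|\delta_i|}{1+\beta}\le h_i\le\frac{|\delta_i|}{1-\beta}.\tag{10}$$

For $\theta\ge h_i$ the clip has no effect at coordinate $i$. If $\delta_i\ne0$, then $e_i$ has no zero on $[0,h_i]$. In all cases, $p_i:=e_i(h_i)$ equals $\sigma_ih_i$.

**Lemma A.2.** *The priorities $h_i$ are Lipschitz in $Q$, and $\max_ih_i=\|Q-Q^*\|$. Suppose $Q'$ is obtained by adding $t\ne0$ to coordinate $i$, and let primes denote values at $Q'$. Then:*

- *(a) $-(p_i'-p_i)/t\in[1/(1+\beta),\,1/(1-\beta)]$.*
- *(b) $|h_j'-h_j|\le\beta|t|/(1-\beta)$ for $j\neq i$.*
- *(c) $h_j'=h_j$ if $j\ne i$ and $h_j\ge\max(h_i,h_i')$.*

*Proof.* For arbitrary $Q$ and $Q'$, (9) gives

$$|h_j'-h_j|\le|p_j'-p_j|\le|Q_j'-Q_j|+\beta\|Q'-Q\|+\beta|h_j'-h_j| .$$

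This proves the Lipschitz property and (b).

At $\theta=\max_ih_i$ no clip has any effect. Hence $Y_\theta=Q^*$ and $\|Q-Q^*\|\le\theta$. Conversely, at $\theta=\|Q-Q^*\|$ the vector $Q^*$ solves the clipped equation. Hence $|e_i(\theta)|\le\theta$, and so $h_i\le\theta$ for all $i$.

Let $Z_\theta$ be the fixed point when the clip at $i$ is removed. It does not depend on $Q_i$, and it is $1$-Lipschitz in $\theta$ by the argument for (9). It equals $Y_\theta(Q)$ for $\theta\ge h_i$, and it equals $Y_\theta(Q')$ for $\theta\ge h_i'$. Taking $\theta=h_j$ proves (c).

Finally, $p_i=(TZ_{h_i})_i-Q_i$, and likewise for $p_i'$. Therefore

$$|p_i'-p_i+t|\le\beta|h_i'-h_i|\le\beta|p_i'-p_i|,$$

which is (a). ∎

**The function at scale $\theta$.** Sort the priorities as $h_{(1)}\ge\dots\ge h_{(n)}$. Put $M=1+4/(1-\beta)$ and $c_k=4M^{n-k}$. For $\theta>0$ define the Lipschitz function

$$\Phi_\theta(Q)=\sum_{k=1}^nc_k\,(h_{(k)}-\theta)_+ .$$

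Restrict to a line parallel to coordinate $i$. At almost every point of the line, the functions $g_j=(h_j-\theta)_+$ and their order statistics are differentiable, and any two of them that agree there have equal derivatives. At such a point, rank the priorities with $i$ first among its ties, and let $k$ be the rank of $i$. Then

$$\partial_i\Phi_\theta=\sum_jc_{\operatorname{rank}(j)}\,\partial_ig_j .$$

Terms ranked before $i$ vanish, by (c) and continuity. If $h_i\le\theta$, the other terms vanish too, because those $g_j$ attain their minimum value zero.

If $h_i>\theta$, then (a) gives $-\sigma_i\partial_ig_i\in[1/2,\,1/(1-\beta)]$. By (b), the terms ranked after $i$ have total absolute value at most

$$\frac{\beta}{1-\beta}\cdot\frac{c_k}{M-1}\le\frac{c_k}4 .$$

Therefore $-\sigma_i\partial_i\Phi_\theta\in c_k[1/4,\,M/4]\subset[1,M^n]$.

By (10) and Fubini's theorem, (5) holds with every $d_i$ replaced by $1$ and with

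$$\varphi_-(u)=\mathbf 1\{u>2\},\qquad\varphi_+(u)=M^n\,\mathbf 1\{u>1-\beta\}.$$

Here $I_-=1/2$ and $I_+=M^n/(1-\beta)$. For small $\varepsilon$, Lemma A.1 gives weights of spread at most

$$\frac{2(1+\varepsilon)^3M^n}{1-\beta}\le M^{n+1}\le\Big(\frac5{1-\beta}\Big)^{n+1}.$$

Dividing weight $i$ by $d_i$ gives the required $\omega$.

**Comparison with the error.** Put $x=\|Q-Q^*\|$. Since $M\ge5$, we have $\sum_kc_k\le\frac54c_1$. Lemma A.2 then gives

$$c_1(x-\theta)_+\le\Phi_\theta(Q)\le\tfrac54c_1(x-\theta)_+ .$$

After smoothing,

$$c_1\big(x-(1+\eta)\theta\big)_+\le\Psi_\theta(Q)\le\tfrac54c_1\big(x-(1-\eta)\theta\big)_+ .$$

In particular $\Psi_\theta(Q^*)=0$. Equations (7) and (8) yield

$$\frac{c_1x^2}{2(1+\eta)}\le L(Q)\le\frac54\cdot\frac{(1+\varepsilon)\,c_1x^2}{2(1-\eta)} .$$

For small $\varepsilon$, the two coefficients have ratio at most $4/3$. ∎

### A.3. Weightings from closed curves: proof of Theorem 3.2

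For a Lipschitz function $f$ on the circle and $r\ge0$, define its truncated variation by

$$\tau_r(f)=\inf\Big\{\oint|\dot g|\ :\ g\text{ Lipschitz on the circle},\ \|g-f\|_\infty\le r\Big\}.$$

Adding a constant to $f$ does not change $\tau_r(f)$. Scaling, averaging and taking maxima of the approximating functions give, for any probability vector $(\pi_k)$,

$$\tau_{\beta r}(\beta f)=\beta\tau_r(f),\quad \tau_r\Big(\sum_k\pi_kf_k\Big)\le\sum_k\pi_k\tau_r(f_k),\quad \tau_r\big(\max_kf_k\big)\le\sum_k\tau_r(f_k).\tag{11}$$

**Lemma A.3.** *Let $x$ and $f$ be Lipschitz functions on the circle, and put $\delta=f-x$. Define the downhill and uphill lengths above level $\theta>0$ by*

$$D_\theta=\oint|\dot x|\,\mathbf 1\{\delta\dot x>0,\ |\delta|>\theta\},\qquad U_\theta=\oint|\dot x|\,\mathbf 1\{\delta\dot x<0,\ |\delta|>\theta\}.$$

*Then, for every $r\ge0$,*

$$D_{2r+\theta}\le\tau_r(f)+U_\theta,\qquad \tau_{r+\theta}(x)\le\tau_r(f)+2U_\theta .$$

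*Proof.* Take a Lipschitz $g$ with $\|g-f\|_\infty\le r$, and put

$$z=\operatorname{sign}(x-g)\,\big(|x-g|-r-\theta\big)_+,\qquad E=\{z\ne0\}.$$

On $E$ we have $|\delta|>\theta$ and $\operatorname{sign}z=-\operatorname{sign}\delta$. Almost everywhere, $\dot z=\dot x-\dot g$ on $E$ and $\dot z=0$ off $E$.

Let $D_E$ and $U_E$ be the downhill and uphill lengths of $x$ on $E$. Then $U_E\le U_\theta$. Since $|z|$ is periodic,

$$0=\int_E\operatorname{sign}(z)\,(\dot x-\dot g)=U_E-D_E-\int_E\operatorname{sign}(z)\,\dot g .$$

Hence $D_E\le U_\theta+\int_E|\dot g|$. The set $E$ contains $\{|\delta|>2r+\theta\}$, so $D_{2r+\theta}\le U_\theta+\oint|\dot g|$.

The function $g+z$ is within $r+\theta$ of $x$. Its total variation is

$$\int_{E^c}|\dot g|+D_E+U_E\le\oint|\dot g|+2U_\theta .$$

Taking the infimum over $g$ proves both claims. ∎

**An inequality for closed curves.** Let $Q(\cdot)$ be a closed Lipschitz curve in $\mathbb R^n$. Apply Lemma A.3 with $x=Q_i$ and $f=(TQ)_i$, and sum over $i$ with weights $d_i$. From now on $D_\theta$ and $U_\theta$ denote these weighted sums. Put

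$$X(r)=\sum_id_i\,\tau_r(Q_i),\qquad F(r)=\sum_id_i\,\tau_r\big((TQ)_i\big).$$

The lemma becomes

$$D_{2r+\theta}\le F(r)+U_\theta,\qquad X(r+\theta)\le F(r)+2U_\theta .\tag{12}$$

By stationarity, for every action $a'$ at $s'$,

$$\sum_id_i\,K(s'|i)=\sum_{a}d(s',a)\le d(s',a')/\mu_0 .\tag{13}$$

Put $\Lambda=\mu_0^{-1/2}\ge1$, so that $\rho=\beta\Lambda$. Equations (1), (11) and (13) give

$$F(\beta r)\le(\beta/\mu_0)\,X(r)=\rho\Lambda\,X(r).$$

Let $k=\rho/(1-\rho)$. Then $k=\beta(k+1)\Lambda$ and $2k+1=\kappa$. By the second inequality in (12),

$$F(k\theta)\le\rho\Lambda\,X\big((k+1)\Lambda\theta\big)\le\rho\Lambda\,\big(F(k\Lambda\theta)+2U_{\Lambda\theta}\big).$$

Iterate this inequality. The remainder $(\rho\Lambda)^jF(k\Lambda^j\theta)$ tends to zero. If $\Lambda>1$, this is because $F(r)=0$ for large $r$. If $\Lambda=1$, it is because $\rho<1$. The first inequality in (12) now gives

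$$D_{\kappa\theta}\le U_\theta+2\sum_{j\ge1}(\rho\Lambda)^j\,U_{\Lambda^j\theta}.\tag{14}$$

**The function at scale $\theta$.** Define

$$\varphi_-(u)=\mathbf 1\{u>\kappa\},\qquad\varphi_+(u)=\mathbf 1\{u\ge1\}+2\sum_{j\ge1}(\rho\Lambda)^j\,\mathbf 1\{u\ge\Lambda^j\}.$$

The first function is lower semicontinuous and the second is upper semicontinuous. We have $I_-=1/\kappa$ and $I_+=1+2\sum_{j\ge1}\rho^j=\kappa$.

Choose $p\in(0,1)$ with $\rho\Lambda^{1-p}<1$. Since $\mathbf 1\{u\ge\Lambda^j\}\le(u/\Lambda^j)^p$, we get $\varphi_+(u)\le Cu^p$.

Give each Lipschitz path the cost

$$J_\theta=\int\sum_id_i|\dot Q_i|\Big(\varphi_+(|\delta_i|/\theta)\,\mathbf 1\{\delta_i\dot Q_i<0\}-\varphi_-(|\delta_i|/\theta)\,\mathbf 1\{\delta_i\dot Q_i>0\}\Big).$$

By (14), closed paths have nonnegative cost. Let $\Phi_\theta(Q)$ be the infimum of the costs of paths from $Q^*$ to $Q$. It is finite, because every such path can be closed by the segment from $Q$ to $Q^*$.

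By concatenation, $\Phi_\theta(Q')-\Phi_\theta(Q)$ is at most the cost of the segment from $Q$ to $Q'$. Thus $\Phi_\theta$ is locally Lipschitz.

At a point of differentiability, take short segments along coordinate $i$. If $\delta_i\neq0$, the directions $\sigma_i$ and $-\sigma_i$ give, by semicontinuity,

$$\sigma_i\partial_i\Phi_\theta\le-d_i\,\varphi_-(|\delta_i|/\theta),\qquad-\sigma_i\partial_i\Phi_\theta\le d_i\,\varphi_+(|\delta_i|/\theta).$$

If $\delta_i=0$, short segments in both directions cost nothing, so $\partial_i\Phi_\theta=0$. This proves (5). Lemma A.1 with $(1+\varepsilon)^3\le2$ gives a gradient weighting of spread at most $2\kappa^2$.

**Comparison with the error.** By Jensen's inequality and (13), $T$ is a $\rho$-contraction in $\|\cdot\|_d$. With $v=Q-Q^*$, it follows that

$$(1-\rho)\|v\|_d\le\|\delta\|_d\le(1+\rho)\|v\|_d,\qquad\langle v,\delta\rangle_d\le-(1-\rho)\|v\|_d^2 .$$

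Let $\omega_-$ and $\omega_+$ be the infimum and supremum of the weights. Integrating (4) along the segment from $Q^*$ to $Q$ gives

$$L(Q)\le\tfrac12\,\omega_+(1+\rho)\,\|Q-Q^*\|_d^2 .$$

The flow $\dot Q=\delta(Q)$ converges to $Q^*$. Integrating (4) along this flow gives

$$L(Q)\ge\omega_-\int_0^\infty\|\delta\|_d^2\,dt\ge\omega_-(1-\rho)\int_0^\infty\|\dot v\|_d\,\|v\|_d\,dt\ge\tfrac12\,\omega_-(1-\rho)\,\|Q-Q^*\|_d^2 .$$

The two coefficients have ratio at most $2\kappa^3$. ∎

### A.4. Stability and convergence: proof of Corollary 3.3

Along (3) we have $\frac d{dt}\ell=-\|\dot{\mathbf w}\|_2^2$, and $\ell\ge0$. By the Cauchy–Schwarz inequality, $\|\mathbf w(t)-\mathbf w(0)\|_2^2\le t\,\ell(\mathbf w(0))$, which excludes finite-time blow-up. Parts 1 and 2 now follow from the two-sided bounds on $L$.

Under the assumptions of part 3, $\nabla\ell$ is globally Hölder with some exponent $\chi>0$. The increments in (2) are $O(\alpha_t)$ and have conditional mean $-\alpha_t\nabla\ell(\mathbf w_t)$. Hence

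$$\mathbb E\,\ell(\mathbf w_{t+1})\le\mathbb E\,\ell(\mathbf w_t)-\alpha_t\,\mathbb E\|\nabla\ell(\mathbf w_t)\|_2^2+O(\alpha_t^{1+\chi}).$$

Summing shows that $\sum_t\alpha_t\|\nabla\ell(\mathbf w_t)\|_2^2<\infty$ almost surely.

Suppose that $\|\nabla\ell(\mathbf w_t)\|_2\ge2\zeta>0$ infinitely often. By uniform continuity, each such time starts a stretch on which the norm stays above $\zeta$ and the step sizes sum to at least a fixed positive constant. This contradicts the convergence of the series. ∎

### A.5. Divergence: proof of Theorem 4.1

All rewards are zero, so $Q^*=0$ and $\delta(tQ)=t\,\delta(Q)$ for $t\ge0$. The *value* of a state is the largest of its entries. Transitions are deterministic, so the target of an entry is $\gamma$ times the value of its next state.

Fix $\nu\in(0,\gamma)$ and a resting level $b>0$. We use two moves, each of which changes one entry.

- **Raise.** If the next state has value at least $h$ and $\nu h>b$, move the entry from $b$ to $\nu h$. Throughout this move, $\delta_i\ge(\gamma-\nu)h$.
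- **Lower.** If the next state has value $b$, move the entry down to $b$. Throughout this move, $\delta_i\le-(1-\gamma)b$.

Both moves are downhill, with $|\delta_i|$ bounded away from zero.

**Step 1: amplifiers.** An $(N,z)$-*amplifier* is a group of states whose actions lead within the group or to one external *input* state. One of its states, the *output*, has a single action. For any $h$ with $zh>b$, and starting with all entries at $b$, it has two successive schedules made of the moves above.

- The *load* schedule is valid while the input has value at least $h$.
- The *fire* schedule is valid while the input has value $b$. It raises the output entry to at least $zh$ and lowers it again, $N$ times. It ends with all entries at $b$.

The *gain* of the amplifier is $\Gamma=Nz^2$. We give two amplifiers with $\Gamma>1$.

*A tree amplifier, for $m\gamma^2>1$.* Take a complete $m$-ary tree of depth $D$. The actions of an internal state lead to its children. Each leaf has one action, which leads to the input. The output is an extra state that leads to the root.

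To load, raise every leaf entry to $\nu h$. To fire, treat the leaves one at a time:

1. Raise the $D$ tree entries on the path to the leaf, starting next to the leaf, and then raise the output. Their heights are $\nu^2h,\dots,\nu^{D+2}h$.
2. Lower the leaf entry, and then lower the entries just raised, in the same order.

This gives $N=m^D$, $z=\nu^{D+2}$ and $\Gamma=\nu^4(m\nu^2)^D$. Choose $\nu\in(m^{-1/2},\gamma)$, and then choose $D$ so large that $\Gamma>1$.

*A ring amplifier, for $H\ge200$.* Take three states $s_1,s_2,s_3$. State $s_1$ has an action *in*, leading to the input, and an action *on*, leading to $s_3$. The single action of $s_2$ leads to $s_1$, and the single action of $s_3$ leads to $s_2$. The output is $s_2$. There are four pairs.

To load, raise $(s_1,\textit{in})$ to $\nu h$. To fire, repeat the following round $N$ times:

1. Raise $s_2$.
2. Lower the raised entry of $s_1$.
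3. Raise $s_3$.
4. Lower $s_2$.
5. Raise $(s_1,\textit{on})$.
6. Lower $s_3$.

In the last round, omit moves 3, 5 and 6. The $j$-th output pulse has height $\nu^{3j-1}h$, so we may take $z=\nu^{3N}$.

Choose $\nu=\gamma^2$ and $N=\lfloor H/24\rfloor$. Bernoulli's inequality gives $z^2=\gamma^{12N}\ge1/2$. Hence $\Gamma\ge H/96$.

**Step 2: the MDP.** Let the amplifier have $g$ pairs. Arrange $k+1$ copies in a cycle, with the output of each serving as the input of the next. Take two such cycles. In each cycle, give one output state a second action that leads into the other cycle. These two connecting entries stay at the resting level of their own cycle.

The MDP is deterministic and communicating. It has at most $m$ actions per state and $n=2g(k+1)+2$ pairs.

Fix $0<c<(\log\Gamma)/(2g)$. For large $k$ we have $\Omega=e^{cn}\le\Gamma^k/2$. For the ring amplifier, $c=\frac18\log(H/100)$ is admissible.

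**Step 3: a closed curve in one cycle.** Now let $d$ be given. Number the amplifiers $0,\dots,k$ in cyclic order, with output pairs $o_0,\dots,o_k$. Choose the numbering so that $d_{o_0}$ is the smallest of the $d_{o_j}$. Put $b=z^k/4$, and let amplifier $j\ge1$ use $h=z^{j-1}$.

Start with every entry at $b$.

- In *phase I*, move $o_0$ from $b$ to $1$. Its target is $\gamma b$, so this move is uphill.
- In *phase II*, load amplifier 1, lower $o_0$, and fire amplifier 1.

The firing is recursive. For $1\le j<k$, each time $o_j$ has been raised, pause amplifier $j$ and load amplifier $j+1$. Each time $o_j$ has been lowered, pause amplifier $j$ and fire amplifier $j+1$ to completion.

The targets in an amplifier depend only on its own entries and on its input. Every move in phase II is therefore valid. At the end, all entries are back at $b$.

Call $\int\sum_id_i\delta_i\dot Q_i\,dt$ the *work* of a path. Phase I has work $-W_1$, where

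$$0<W_1=d_{o_0}\int_b^1(x-\gamma b)\,dx<d_{o_0}/2 .$$

Every move in phase II has positive work. The entry $o_k$ is lowered $N^k$ times, each time from height at least $z^k$. So phase II has work

$$W_2\ge d_{o_k}N^k(z^k-b)^2/2>d_{o_0}\Gamma^k/4 .$$

Thus $W_2/W_1>\Omega$.

By homogeneity, we can rescale the curve so that $W_1=1$. Parametrize each phase over a unit time interval so that work accrues at a constant rate. The resulting curve is Lipschitz, because $|\delta_i|$ is bounded away from zero on each of its finitely many moves.

**Step 4: a smooth spiral.** Carry out Step 3 in both cycles. Run the two curves half a period apart, so that one is in phase I while the other is in phase II. This gives a periodic Lipschitz curve $C_0$ in $\mathbb R^n$. Define

$$P(Q,v)=\sum_id_i\min\big\{\delta_i(Q)v_i,\ \Omega\,\delta_i(Q)v_i\big\}.$$

This is the smallest value of $\sum_id_i\omega_i\delta_i(Q)v_i$ over all weights in $[1,\Omega]$. It is concave in $v$, locally Lipschitz, and positively homogeneous in each argument.

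At almost every time, exactly one entry of each cycle moves, and its TD error does not depend on the other cycle. One of these entries does work at rate $-1$. The other does work at a rate greater than $\Omega$. Hence $P(C_0,\dot C_0)\ge\Delta$ almost everywhere, for some $\Delta>0$.

Let $C$ be the convolution of $C_0$ with a smooth probability density $\psi$ of small width $\zeta$. By concavity,

$$P\big(C(t),\dot C(t)\big)\ge\int\psi(u)\,P\big(C(t),\dot C_0(t-u)\big)\,du\ge\Delta-O(\zeta).$$

Choose $\zeta$ so that the right-hand side is at least $\Delta/2$. By compactness, there is $\eta>0$ with $P(C,\dot C+\eta C)\ge\Delta/4$ everywhere. The curve $C$ never vanishes, because $P(0,\cdot)=0$.

For $w\ge1$ define

$$Q_w=\sqrt w\;C\Big(\frac{\log w}{2\eta}\Big),$$

and extend this smoothly to $\mathbb R$ with $Q_0=0$. For $w\ge1$ we have $Q_w'=(\dot C+\eta C)/(2\eta\sqrt w)$. Therefore

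$$P(Q_w,Q_w')\ge\Delta':=\frac{\Delta}{8\eta}\qquad(w\ge1).\tag{15}$$

The products $\delta_i(Q_w)\,Q_w'(i)$ are bounded on $w\ge1$, and $\|Q_w\|_\infty\to\infty$ as $w\to\infty$.

**Step 5: conclusions.** By (15), any weights in $[1,\Omega]$ give $\dot w\ge\Delta'$ while $w\ge1$. This proves part 1.

For part 2, note that the sampled TD error equals $\delta_{I_t}$, because the MDP is deterministic. Put

$$y_t=\delta_{I_t}(Q_{w_t})\,Q'_{w_t}(I_t),\qquad\xi_t=\min(y_t,\Omega y_t).$$

Then $w_{t+1}-w_t\ge\alpha_t\xi_t$. While $w_t\ge1$, the variable $\xi_t$ is bounded in absolute value by a constant $B$, and by (15) its conditional mean is at least $\Delta'$.

Stop the martingale $\sum_t\alpha_t(\xi_t-\mathbb E[\xi_t\mid\text{past}])$ at the first time that $w_t<1$. By Doob's maximal inequality, its absolute value stays below $w_0-1$ with probability at least

$$1-\frac{B^2\sum_t\alpha_t^2}{(w_0-1)^2}.$$

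On that event, induction gives $w_t\ge1+\Delta'\sum_{u<t}\alpha_u$ for all $t$. Hence $w_t\to\infty$, which proves part 2.

For part 3, suppose a gradient weighting has spread at most $\Omega$. Rescale it and its loss so that the weights lie in $[1,\Omega]$. Then

$$\frac d{dt}L\big(C(t)\big)\le-P(C,\dot C)<0\qquad\text{for all }t .$$

This is impossible, because $C$ is periodic. ∎
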